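# Sparse sum-of-squares certificates after a power substitution: Closing the gap to non-negative polynomials at a sharp rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polynomials with chordal correlative sparsity, the cone of sparse sums of squares (SSOS) lies between the scaled diagonally dominant cone (SDSOS) and the full sum-of-squares cone (SOS). We ask which of the gaps between these cones survive the substitution $x_i\mapsto x_i^N$ with $N$ odd, which changes neither non-negativity nor sparsity. We prove that, after this substitution, SSOS certificates approximate every non-negative polynomial with relative error $O(1/\log^2N)$. The constant depends only on the degree and the clique size. This gives a sparse Positivstellensatz on all of $\mathbb R^n$ without denominators, with a degree bound independent of $n$. The rate is optimal, already for an SOS quartic in three variables. SDSOS certificates, in contrast, keep a fixed error for every $N$. The upper bound extends to sparse polynomial matrices.

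## I. Introduction

Many questions about polynomial dynamical systems, such as the search for a Lyapunov function, reduce to proving that a polynomial is non-negative. The usual certificate is a sum-of-squares (SOS) decomposition, computed by a semidefinite program (SDP). Its cost has prompted cheaper restrictions, including the sparse SOS (SSOS) certificates of Waki *et al.* [2] and the DSOS and SDSOS certificates of Ahmadi and Majumdar [3]. For a chordal correlative sparsity pattern $\mathcal E$, Zheng, Fantuzzi and Papachristodoulou [1] placed these in a chain of inner approximations of the non-negative cone:
$$DSOS(\mathcal E)\subseteq SDSOS(\mathcal E)\subseteq SSOS(\mathcal E)\subseteq SOS(\mathcal E)\subseteq PSD(\mathcal E).\tag{1}$$

This comparison is made in fixed coordinates, but the problem does not dictate the coordinates. For odd $N$, the polynomial $p(x_1^N,\dots,x_n^N)$ has the same range, coefficients and sparsity pattern as $p$. Which gaps in (1) persist when this substitution is allowed?

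We show that the last two gaps close, while the gap between SDSOS and SSOS does not. The worst-case relative error of SSOS certificates is $O(1/\log^2N)$, uniformly in the number of variables. In degree at least four this order is exact for every chordal pattern that is not a disjoint union of cliques. In particular, every positive definite form with chordal sparsity becomes SSOS for all large odd $N$. We know of no published proof of this last statement, even for dense forms.

Earlier convergence theorems for sparse certificates use either compactness or denominators. On compact sets, convergence is due to Lasserre [4] and to Grimm, Netzer and Schweighofer [5], and rates were obtained by Korda, Magron and Ríos-Zertuche [6]. On $\mathbb R^n$, Mai, Magron and Lasserre [7] proved a sparse version of Reznick's theorem [8], with one denominator per clique and an unspecified exponent.

Power substitutions are known to turn special forms, such as Motzkin's, into sums of squares [9]. Bodirsky, Kummer and Thom [10] relate them to semidefinite representability, and observe that real linear functionals cannot separate non-negative elements of the group ring $\mathbb R[\mathbb Q^n]$ from its squares. The Horn form stays outside the SOS cone under every power substitution [10, Example 3.4], so a positivity margin is needed in general.

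Our proof borrows splitting by partial minimization from [5], positive kernels from [6], [8], [11], and the classical duality proof of Müntz's theorem. Logarithmic rates are familiar from approximation with the weight $e^{-|u|}$ [12]. The additional difficulty here is that nothing may grow faster than $p$ at infinity. Approximations built in different affine charts must therefore be reconciled inside the SOS cone.

Section II fixes notation. Section III proves the upper bound, and Section IV proves the lower bounds for SSOS and SDSOS certificates. Section V treats polynomial matrices, and Section VI concludes.

## II. Preliminaries

### A. Cones of correlatively sparse polynomials

Let $\mathcal E$ be the edge set of a chordal graph on $\{1,\dots,n\}$ whose cliques have at most $m$ nodes. The space $\mathbb R[x]_{n,2d}(\mathcal E)$ consists of the polynomials of degree at most $2d$ in which the variables of each monomial form a clique. We use four closed convex cones in this space:

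- $PSD_{n,2d}(\mathcal E)$, the non-negative polynomials;
- $SOS_{n,2d}(\mathcal E)$, the sums of squares;
- $SSOS_{n,2d}(\mathcal E)$, the sums of squares in which each square involves the variables of one clique (see [1, Theorem 2]);
- $SDSOS_{n,2d}(\mathcal E)$, the sums of squares of polynomials with at most two terms (see [3]).

### B. Power substitution and relative error

For one of these cones $K$ and an odd integer $N$, set
$$K^{[N]}:=\{p\in\mathbb R[x]_{n,2d}(\mathcal E)\mid p(x_1^N,\dots,x_n^N)\in K_{n,2dN}(\mathcal E)\}.$$
Then $K\subseteq K^{[N]}\subseteq PSD_{n,2d}(\mathcal E)$. Membership in $SSOS^{[N]}$ is an SDP with at most $n$ blocks, each of size at most $\binom{m+dN}{m}$.

For $p=\sum_\alpha p_\alpha x^\alpha$, write $\|p\|_1=\sum_\alpha|p_\alpha|$. With $x_0=1$ and $\alpha_0=2d-|\alpha|$, define
$$p^\sharp:=\sum_\alpha|p_\alpha|\sum_{i=0}^n\frac{\alpha_i}{2d}\,x_i^{2d}.$$
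This is the termwise bound on $|p|$ given by the arithmetic-geometric mean inequality. The *relative error* of $K$ at level $N$ is
$$\varepsilon_N^K(p):=\inf\{\varepsilon\ge0\mid p+\varepsilon p^\sharp\in K^{[N]}\}.$$

### C. Classical facts

Besides the fact that non-negative univariate polynomials are SOS, we use the following.

**(F1)** (Hurwitz; see [9].) If $a\in\mathbb N^k$ and $|a|$ is positive and even, then both forms $\sum_i(a_i/|a|)s_i^{|a|}\pm s^a$ are sums of squares of binomials. Hence $\varepsilon_N^K(p)\le1$ for all four cones.

**(F2)** (Auerbach's lemma.) A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**(F3)** A chordal graph has a perfect elimination ordering: the later neighbours of each node form a clique [13].

## III. Convergence of sparse SOS certificates

**Theorem 1.** *There is a constant $C_0=C_0(m,d)$ such that, for every $n$, every chordal $\mathcal E$ with cliques of size at most $m$, every $p\in PSD_{n,2d}(\mathcal E)$ and every odd $N\ge3$,*
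$$p+\frac{C_0}{\log^2N}\,p^\sharp\in SSOS^{[N]}.$$

We construct a linear operator that respects sparsity, nearly fixes polynomials, and sends non-negative functions to sums of squares up to a very small error. We then apply it to a splitting of $p$ into non-negative functions on cliques.

Put $D=2d$ and $L=\log N$. By (F1), we may assume that $N$ exceeds a threshold depending on $m$ and $d$. The letters $C,c$ denote positive constants, and $\tau$ denotes a positive function of $N$ with $N^A\tau\to0$ for every $A$. All three depend only on $m$ and $d$, and may change from line to line. Vectors carry the maximum norm.

We homogenize to degree $D$ using a variable $x_0$ adjacent to all others. The graph remains chordal. Below, $S$ is a nonempty clique of this graph, so $|S|\le m+1$. Set
$$\theta_S=\sum_{i\in S}x_i^D,\qquad \Delta_S=\Big\{\beta\in\mathbb R^S_{\ge0}\ \Big|\ \sum_i\beta_i=D\Big\},\qquad |x|^\beta=\prod_i|x_i|^{\beta_i},$$
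with $0^0=1$.

An *$N$-polynomial* is a polynomial in the real root $t^{1/N}$. An *$N$-form on $S$* is a form of degree $DN$ in the roots $x_i^{1/N}$, $i\in S$; its exponents with respect to $x$ lie in $\Delta_S$. We call these SOS if they are sums of squares of polynomials in the roots. Thus $p\in SSOS^{[N]}$ exactly when its homogenization is a sum of SOS $N$-forms on cliques. For $N$-forms on $S$, we write
$$f\approx_Mf'\quad\text{if both}\quad\tau M\theta_S\pm(f-f')\quad\text{are SOS}.$$

Finally, fix $\eta\in\frac2N\mathbb Z$ with $\frac1{8m^2}\le\eta\le\frac1{4m^2}$, and put $\Omega=L/(32\pi m^2)$.

### A. A smoothing kernel

Let $\xi$ be a random variable with density
$$\kappa(u)=\frac1Z\left(\frac{\sin(\Omega u/4)}{\Omega u/4}\right)^4e^{-u^2}.$$
Since $Z\ge c/\Omega$, for each fixed $A$ we have $\mathbb E\,e^{A|\xi|}=O(1)$ and $\mathbb E\,\xi^2e^{A|\xi|}=O(L^{-2})$. Using independent copies $\xi_i$, define
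$$\mathcal KF(x)=\mathbb E\,F\big((x_ie^{\xi_i})_i\big).$$
Because $\kappa$ is even, every ordinary monomial of degree $D$ satisfies
$$\mathcal Kx^\alpha=c_\alpha x^\alpha,\qquad|c_\alpha-1|\le CL^{-2}.\tag{2}$$

The fourth power in $\kappa$ is the characteristic function of a probability measure on $[-\Omega,\Omega]$. A Gaussian integral therefore shows that $\hat\kappa(z)=\int\kappa(u)e^{-zu}\,du$ satisfies
$$|\hat\kappa(a+\mathrm i\omega)|\le C\Omega\,e^{-(|\omega|-\Omega)_+^2/4},\qquad0\le a\le D+1.\tag{3}$$

Let $g(t)=\kappa(\log t)$ for $t>0$, and $g(t)=0$ otherwise. Let $H(t)=\mathbb P(|t|e^\xi\ge1)$.

**Lemma 1.** *Let $I=[a,b]\subseteq[0,D+1]$ have length at least $\eta$. There are $N$-polynomials $g_I,H_I$ with exponents in $I$ such that, for $t\ne0$,*
$$|g_I(t)-g(t)|,\ |H_I(t)-H(t)|\le e^{-cL^2}(|t|^a+|t|^b).$$

*Proof.* Let $h$ be the restriction of $g$ or $H$ to $t>0$, and let $\bar a=(a+b)/2$. Laplace inversion gives
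$$h(t)=\frac1{2\pi}\int\hat h(\bar a+\mathrm i\omega)\,t^{\bar a+\mathrm i\omega}\,d\omega,$$
where $\hat h(z)$ is $\hat\kappa(z)$ or $\hat\kappa(z)/z$. Since $\bar a\ge\eta/2$, the bound (3) holds for $\hat h$ on this line.

Fix a parity. Let $\Gamma$ be the set of $\gamma\in\frac1N\mathbb Z$ in the middle half of $I$ for which $N\gamma$ has that parity. Then $|\Gamma|\ge cN$. By Hahn–Banach, the weighted distance from $h$ to the span of $\{t^\gamma\}_{\gamma\in\Gamma}$ is the supremum of $|\int h\,d\nu|$ over signed measures on $(0,\infty)$ that annihilate this span and satisfy $\int(t^a+t^b)\,d|\nu|\le1$.

For such $\nu$, the function $G(z)=\int t^z\,d\nu$ is holomorphic and bounded by one on $a<\operatorname{Re}z<b$, and it vanishes on $\Gamma$. The map
$$\zeta=\tan\frac{\pi(z-\bar a)}{2(b-a)}$$
sends this strip onto the unit disc, and sends $\Gamma$ to real points $r$ with $|r|\le\frac12$. If $z=\bar a+\mathrm i\omega$ and $|\omega|\le2\Omega$, then $\zeta$ is imaginary and $1-|\zeta|^2\ge e^{-\pi|\omega|/\eta}\ge N^{-1/2}$. Hence
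$$1-\left|\frac{\zeta-r}{1-r\zeta}\right|^2=\frac{(1-r^2)(1-|\zeta|^2)}{|1-r\zeta|^2}\ge\frac35N^{-1/2}.$$
Dividing $G$ by these Blaschke factors shows that $|G(z)|\le e^{-c\sqrt N}$ at such points. Consequently,
$$\Big|\int h\,d\nu\Big|\le C\Omega^2e^{-c\sqrt N}+C\Omega e^{-\Omega^2/4}\le e^{-cL^2}.$$

For $H_I$, take the even approximant. For $g_I$, take the average of the even and odd approximants. ∎

### B. Local approximants

Let $x_U$ denote $x$ with the coordinates outside $U$ set to zero. A Borel function $F$ on $\mathbb R^S$ is *admissible* if $F(\lambda x)=\lambda^DF(x)$ for all real $\lambda$ and, for some $M$,
$$|F(x)-F(x_U)|\le M\|x-x_U\|\,\|x\|^{D-1}\quad\text{for all $x$ and all }U\subseteq S.\tag{4}$$
Write $\|F\|$ for the least such $M$. Taking $U=\emptyset$ gives $|F(x)|\le\|F\|\,\|x\|^D$. Ordinary monomials of degree $D$ have norm at most one. The norm does not increase when variables are set to zero or dummy variables are added.

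The *leader* of $x\in\mathbb R^S$ is the least index at which $|x_i|$ is maximal. Let $\chi^S_\ell$ be the indicator that $\ell$ is the leader. Then
$$\|F\chi_\ell^S\|\le2\|F\|,\qquad|F\chi^S_\ell|\le\|F\|\,x_\ell^D.\tag{5}$$
Indeed, passing from $x$ to $x_U$ either keeps the leader or has $\|x-x_U\|=\|x\|$.

For $\beta\in\Delta_S$, put
$$B_\beta=\{\gamma\in\Delta_S\mid\|\gamma-\beta\|\le m\eta\},\qquad w_\beta(x)=\sup_{\gamma\in B_\beta}|x|^\gamma.$$
An $N$-form $f$ is a *$\delta$-approximant of $G$ at $\beta$* if its exponents lie in $B_\beta$ and $|f-G|\le\delta w_\beta$ wherever no coordinate vanishes. The next lemma turns such pointwise estimates into SOS estimates, at a cost polynomial in $N$.

**Lemma 2.** *Let $f,f'$ be $\delta$-approximants of the same function at $\beta,\beta'$, respectively. Suppose that, for some $k\in S$,*
$$\sum_{j\ne k}\max(\beta_j,\beta'_j)\le D-\tfrac12.\tag{6}$$
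*Then $CN^m\delta\,\theta_S\pm(f-f')$ are SOS.*

*Proof.* For $j\ne k$, round $\max(\beta_j,\beta'_j)+m\eta$ up to $b_j\in\frac2N\mathbb Z$. Then $\sum_jb_j\le D$. Set $x_k=1$ and $W_j=1+x_j^{b_j}$. The difference $f-f'$ has degree at most $b_j$ in $x_j$, and $|f-f'|\le2\delta\prod_jW_j$.

Give the $N$-polynomials with exponents in $[0,b_j]$ the norm $\sup|v|/W_j$, and choose a basis as in (F2). Expand $f-f'$ in products $\prod_jv_j(x_j)$ of basis elements. There are at most $(DN+1)^m$ terms. Applying the coordinate functionals one variable at a time bounds each coefficient by $2\delta$.

Each $W_j\pm v_j$ is univariate and non-negative, hence SOS. The identity
$$2(WW'\pm vv')=(W+v)(W'\pm v')+(W-v)(W'\mp v')$$
shows inductively that $\prod_jW_j\pm\prod_jv_j$ is SOS. Now homogenize to degree $D$. The product $\prod_jW_j$ becomes a sum of at most $2^m$ monomials $x^\gamma$, and each $\theta_S-x^\gamma$ is SOS by (F1). ∎

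**Lemma 3.** *For each $\beta\in\Delta_S$ with entries in $\frac12\mathbb Z$, there is a linear map $A_\beta^S$ from admissible functions to $N$-forms with the following properties.*

1. *If $\|F\|\le M$ and $|F|\le M|x|^\beta$, then $A^S_\beta F$ is a $\tau M$-approximant of $\mathcal KF$ at $\beta$.*
2. *If $\beta$ is a vertex of $\Delta_S$ and $F\ge0$, then $A^S_\beta F$ is SOS.*

*Proof.* Fix $k$ with $\beta_k\ge\frac12$, and put $J=S\setminus\{k\}$ and $R=L^{3/2}$. By homogeneity we may work in the chart $x_k=1$, writing $x=(1,y)$. The estimates below assume the hypotheses of part 1.

*Truncation.* Let $y^\flat$ be $y$ with its entries of modulus below $e^{-R}$ set to zero. Define $F^\flat(1,y)=F(1,y^\flat)$ if $\|y\|\le e^R$, and $F^\flat(1,y)=0$ otherwise. Extend $F^\flat$ homogeneously.

If some $|y_j|>e^R$, then
$$|F-F^\flat|\le Me^{-\eta R}|x|^\beta|y_j|^\eta\le Me^{-\eta R}w_\beta.$$
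Otherwise, (4) gives
$$|F-F^\flat|\le\min\{2M|x|^\beta,\ Me^{-R}\|x\|^D\}.$$
Take the geometric mean of these two bounds with weights $1-\eta/D$ and $\eta/D$. Since $(1-\eta/D)\beta+\eta e_\ell\in B_\beta$ for every $\ell\in S$, the result is at most $2Me^{-\eta R/D}w_\beta$. As $\mathcal Kw_\beta\le Cw_\beta$, we obtain
$$|\mathcal KF-\mathcal KF^\flat|\le\tau Mw_\beta.\tag{7}$$

*Integral formula.* Let $\mu$ be the unit mass at zero plus the measure $dy/|y|$ on $e^{-R}\le|y|\le e^R$. Put $\pi(t,y)=g(t/y)$ for $y\ne0$, and $\pi(t,0)=1-H(e^Rt)$. When no entry of $t$ vanishes,
$$\mathcal KF^\flat(1,t)=\mathbb E\left[e^{D\xi_k}\int F(1,y)\prod_{j\in J}\pi(e^{-\xi_k}t_j,y_j)\,d\mu^{\otimes J}(y)\right].\tag{8}$$

*Polynomial kernels.* Let $I_j=[a_j,b_j]=[(\beta_j-\eta)_+,\beta_j+\eta]$ and $W_j(t)=|t|^{a_j}+|t|^{b_j}$. Define $\pi_j$ by replacing $g,H$ with $g_{I_j},H_{I_j}$ in $\pi$. Lemma 1 gives
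$$|\pi_j-\pi|\le\delta W_j,\qquad\delta=e^{(D+1)R-cL^2}.$$
We make two adjustments:

- If $\beta_j>0$, set $\pi_j(t,0)=0$. This costs nothing, since $F(1,y)=0$ when $y_j=0$.
- If $\beta_j=0$, add $\delta(1+t^\eta)$ to $\pi_j$. This at most doubles the error and makes $\pi_j(\cdot,y)$ non-negative.

Each $\pi_j(\cdot,y)$ now has exponents in $I_j$. Define $A_\beta^SF$ by using $\pi_j$ as the $j$-th factor in (8) and homogenizing. This is linear in $F$, and its exponents lie in $B_\beta$ because $\beta_k\ge m\eta$.

Wherever $F(1,y)\neq0$ in (8), we have $|F(1,y)|\le Me^{DR}$ and $\pi(t,y_j)\le e^{CR}W_j(t)$. Also, $\mu$ has mass $1+4R$. Replacing the factors one at a time gives
$$|A_\beta^SF-\mathcal KF^\flat|\le Me^{CR-cL^2}\prod_jW_j(t_j)\le\tau Mw_\beta.$$
Together with (7), this proves part 1.

If $\beta=De_k$, every $\pi_j(\cdot,y)$ is non-negative, hence SOS. For $F\ge0$, the form $A_\beta^SF$ is then an integral of SOS $N$-forms against a non-negative measure. This proves part 2. ∎

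### C. A positive operator compatible with sparsity

For admissible $F$ on $\mathbb R^S$, define
$$T_SF=\sum_{\ell\in S}A^S_{De_\ell}(F\chi^S_\ell).\tag{9}$$

**Lemma 4.** *The linear operator $T_S$ has the following properties.*

1. *If $F\ge0$, then $T_SF$ is SOS.*
2. *If $\alpha\in\Delta_S$ has integer entries, then $T_Sx^\alpha\approx_1c_\alpha x^\alpha$.*
3. *If $F$ depends only on the variables in a nonempty $U\subseteq S$, then $T_SF\approx_{\|F\|}T_UF$.*

*Proof.* Part 1 follows from Lemma 3. For the other parts, let $\alpha\in\Delta_S$ have integer entries, and suppose that $\|F\|\le M$ and $|F|\le M|x|^\alpha$. We claim that every $\tau M$-approximant $f$ of $\mathcal KF$ at $\alpha$ satisfies $f\approx_MT_SF$.

Choose $k$ with $\alpha_k\ge1$, and put $F_\ell=F\chi_\ell^S$. By (5) and Lemma 3, $\sum_\ell A^S_\alpha F_\ell$ is another $\tau M$-approximant of $\mathcal KF$ at $\alpha$. Lemma 2 gives
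$$f\approx_M\sum_\ell A^S_\alpha F_\ell.$$

For each $\ell$, set $\beta=\alpha+\frac12(e_\ell-e_k)$. Where $F_\ell\ne0$, the coordinate $x_\ell$ has maximal modulus, so
$$|F_\ell|\le M|x|^\alpha\le M|x|^\beta\le Mx_\ell^D$$
there. Thus Lemma 3 applies to $F_\ell$ at each of $\alpha$, $\beta$ and $De_\ell$. The pair $(\alpha,\beta)$ satisfies (6) with index $k$, and the pair $(\beta,De_\ell)$ satisfies it with index $\ell$. Therefore
$$A^S_\alpha F_\ell\approx_MA^S_\beta F_\ell\approx_MA^S_{De_\ell}F_\ell.$$
Summing over $\ell$ proves the claim.

For part 2, take $F=x^\alpha$ and $f=c_\alpha x^\alpha$. For part 3, fix $k\in U$ and apply the claim to $F\chi_k^U$, with $\alpha=De_k$ and $f=A^U_{De_k}(F\chi^U_k)$. This is allowed because an approximant on $U$ remains an approximant on $S$. Then sum over $k\in U$. ∎

### D. Splitting a non-negative form over cliques

**Lemma 5.** *Let $p$ be a non-negative form of degree $D$ whose monomials are supported on cliques. There are a constant $C_1=C_1(m,d)$ and finitely many non-negative admissible functions $F_\nu$, each on a clique, such that*
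$$p+\frac{C_1}{L^2}\sum_\alpha|p_\alpha|\,\theta_{\operatorname{supp}\alpha}=\sum_\nu F_\nu,\qquad\sum_\nu\|F_\nu\|\le CN^D\|p\|_1.\tag{10}$$

*Proof.* We first split $p$ on the cube $[-N,N]^{n+1}$. Let $v_1,\dots,v_{n+1}$ be a perfect elimination ordering, and set
$$P_0=p,\qquad P_i=\min_{|x_{v_i}|\le N}P_{i-1},\qquad G_i=P_{i-1}-P_i\ge0.$$
Inductively, $P_{i-1}$ is a sum of continuous functions on cliques of the remaining nodes. The summands involving $x_{v_i}$ are supported on the clique formed by $v_i$ and its later neighbours. Hence $G_i$ depends only on this clique, and $P_i$ again has the stated form.

Since $P_{n+1}=\min p=0$, we have $p=\sum_iG_i$ on the cube. Each $G_i$ is even and vanishes at the origin. Changing $x_{v_i}$ changes $p$, and hence $P_{i-1}$, by at most $2N^D\sum_{\alpha_{v_i}>0}|p_\alpha|$. Therefore
$$\sum_i\sup G_i\le2DN^D\|p\|_1.\tag{11}$$

Next we restore homogeneity by averaging over scales. Let $\phi(v)=v^3(1-v)^3$ on $[0,1]$, and $\phi=0$ elsewhere. Let $\psi(t)=t\,\phi(\log|t|/L)$, with $\psi(0)=0$, and apply $\psi$ to vectors entrywise. For an even continuous function $G$ on the cube with $G(0)=0$, define
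$$\mathcal JG(x)=\frac1{L\int\phi^D}\int_0^\infty\lambda^{D-1}G\big(\psi(x/\lambda)\big)\,d\lambda.$$
This is even and homogeneous of degree $D$, and involves only the variables of $G$. For $\lambda\ge\|x-x_U\|$ we have $\psi(x/\lambda)=\psi(x_U/\lambda)$. Hence $\|\mathcal JG\|\le C\sup|G|$.

It remains to compare $\mathcal Jx^\alpha$ with $x^\alpha$. Both vanish if a variable in $\operatorname{supp}\alpha$ does. Otherwise, with $u_j=\log|x_j|$,
$$\mathcal Jx^\alpha=x^\alpha\rho(u/L),\qquad\rho(a)=\frac{\int\prod_{j\in\operatorname{supp}\alpha}\phi(v+a_j)^{\alpha_j}\,dv}{\int\phi^D}.$$
The function $\rho$ has bounded second derivatives and is unchanged by adding a constant to all $a_j$. By Hölder's inequality, it attains its maximum value one at zero. If $s$ is the difference between the largest and smallest $u_j$ on $\operatorname{supp}\alpha$, it follows that $|1-\rho(u/L)|\le C_1s^2/L^2$. Also, $|x^\alpha|\le e^{-s}\theta_{\operatorname{supp}\alpha}$ and $s^2e^{-s}\le1$. Thus
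$$F_\alpha:=C_1L^{-2}|p_\alpha|\,\theta_{\operatorname{supp}\alpha}+p_\alpha(x^\alpha-\mathcal Jx^\alpha)$$
is non-negative, and $\|F_\alpha\|\le CN^D|p_\alpha|$. By (11), the functions $\mathcal JG_i$ and $F_\alpha$ together satisfy (10). ∎

### E. Proof of Theorem 1

For a sum $F$ of admissible functions on cliques, define
$$F^S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(x_U),\qquad TF=\sum_ST_SF^S,$$
where $S$ ranges over nonempty cliques. The map $T$ is linear and does not depend on how $F$ is written as a sum.

Suppose that $F$ depends only on a clique $\mathcal C$. Then $F^S=0$ unless $S\subseteq\mathcal C$. Moreover, $F=\sum_SF^S$ and $\|F^S\|\le2^{m+1}\|F\|$. Lemma 4 therefore gives
$$TF\approx_{\|F\|}T_{\mathcal C}F\quad\text{on }\mathcal C.\tag{12}$$
In particular, $TF+\tau\|F\|\theta_{\mathcal C}$ is SOS when $F\ge0$.

Let $q$ be the left-hand side of the identity in (10), so that $\|q\|_1\le C\|p\|_1$. Then
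$$q=\sum_\nu TF_\nu+\sum_\alpha q_\alpha(x^\alpha-Tx^\alpha).$$
By (2), (12), Lemma 4 and (F1), both of
$$CL^{-2}\theta_{\operatorname{supp}\alpha}\pm(x^\alpha-Tx^\alpha)$$
are SOS. Add the corresponding correction to every summand of $q$. Since $\tau N^D\le CL^{-2}$, we find numbers $\lambda_i\ge0$ with
$$p+\sum_{i=0}^n\lambda_ix_i^D\in SSOS^{[N]},\qquad\sum_i\lambda_i\le C_0L^{-2}\|p\|_1.\tag{13}$$

Finally, we distribute this correction according to $p^\sharp$. Let $\Lambda$ be a linear functional that is non-negative on $SSOS^{[N]}$. Assume first that $\Lambda(x_i^D)=a_i^D$ with all $a_i>0$. The homogenized cone is invariant under positive scalings of the variables. Apply (13) to $p(a_0x_0,\dots,a_nx_n)$, undo the scaling, and evaluate $\Lambda$. This gives
$$\Lambda(p)\ge-C_0L^{-2}\sum_\alpha|p_\alpha|a^\alpha\ge-C_0L^{-2}\Lambda(p^\sharp),$$
where the last step is the arithmetic-geometric mean inequality. For general $\Lambda$, add a small multiple of evaluation at $(1,\dots,1)$ and pass to the limit. Since $SSOS^{[N]}$ is closed and convex, it contains $p+C_0L^{-2}p^\sharp$. ∎

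When $p$ has a positivity margin, the perturbation can be absorbed.

**Corollary 1.** *Let $p\in\mathbb R[x]_{n,2d}(\mathcal E)$ satisfy $p\ge\delta p^\sharp$ on $\mathbb R^n$, where $0<\delta\le1$. Then $p(x_1^N,\dots,x_n^N)$ is SSOS for every odd $N\ge\exp\sqrt{2C_0/\delta}$. Such a $\delta$ exists if $p$, or its homogenization, is a positive definite form of degree $2d$.*

*Proof.* Apply Theorem 1 to $p-\delta p^\sharp$, and note that $(p-\delta p^\sharp)^\sharp\le2p^\sharp$ coefficientwise. The last assertion follows from compactness of the sphere. ∎

Consider now the problem of minimizing $w^{\mathsf T}u$ subject to $p_0+\sum_iu_ip_i\in PSD_{n,2d}(\mathcal E)$. Suppose it has an optimizer $u^*$ and a feasible point $\bar u$ whose polynomial has positive definite homogenization. Corollary 1 applies at $(1-t)u^*+t\bar u$ with $\delta$ proportional to $t$. Hence replacing the cone by $SSOS^{[N]}$ raises the optimal value by $O(1/\log^2N)$, with a constant depending on the problem.

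## IV. Relating SSOS to SOS and SDSOS after substitution

### A. The logarithmic rate is optimal

A graph that is not a disjoint union of cliques contains an induced path on three nodes. One such path already forces the rate in Theorem 1, even for a polynomial that is SOS before any substitution.

**Theorem 2.** *Let $d\ge2$, and suppose that $(1,2),(2,3)\in\mathcal E$ and $(1,3)\notin\mathcal E$. The polynomial*
$$p=(x_1^2-x_3^2-x_2+1)^2+2x_1^2x_3^2$$
*belongs to $SOS_{n,2d}(\mathcal E)$. There is $c=c(d)>0$ such that $\varepsilon_N^{SSOS}(p)\ge c/\log^2N$ for every odd $N\ge3$.*

*Proof.* Constants in this proof depend only on $d$. With $v=x_2-1$, we have $p=p_1+p_2$, where
$$p_1=x_1^4-2vx_1^2,\qquad p_2=x_3^4+2vx_3^2+v^2.$$
So $p$ has the required sparsity.

Write $p^\sharp=a_0+\sum_{i=1}^3a_ix_i^D$, and suppose that $p+\varepsilon p^\sharp\in SSOS^{[N]}$. Set all other variables to zero. No clique contains both $1$ and $3$, so
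$$p+\varepsilon p^\sharp=\sigma(x_1,x_2)+\sigma'(x_2,x_3),$$
where $\sigma,\sigma'$ are non-negative polynomials in the $N$-th roots. The expression
$$q:=\sigma-p_1-\varepsilon a_1x_1^D=p_2+\varepsilon(a_0+a_2x_2^D+a_3x_3^D)-\sigma'$$
depends only on $x_2$. Its exponents lie in $\Gamma=[0,D]\cap\frac1N\mathbb Z$.

Substitute $x_1^2=v_+$ in the first expression and $x_3^2=(-v)_+$ in the second. Then $-p_1=p_2=v_+^2$, and hence
$$|q(y)-f(y)|\le C\varepsilon(1+y^D)\quad\text{for }y>0,\qquad f(y):=(y-1)_+^2.\tag{14}$$
The function $f$ is not analytic at $1$, so it lies at positive weighted distance from the finite-dimensional space containing $q$. It therefore suffices to treat large $N$.

*A test function that detects $f$.* Fix a smooth function $b\ge0$, not identically zero, supported in $[1,2]$. Put
$$h(s)=\int b(r)e^{-\mathrm irs}\,dr,\qquad Q=6(D+2)L,\qquad\nu_0(u)=Qh(Qu)e^{-u^2}.$$
Since $h$ is a Schwartz function, $\int(1+e^{Du})|\nu_0|\,du\le C$. Dominated convergence gives
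$$Q^2\int f(e^u)\nu_0(u)\,du\ \longrightarrow\ \int_0^\infty s^2h(s)\,ds=2\mathrm i\int\frac{b(r)}{r^3}\,dr\ne0.\tag{15}$$
For the equality, insert a factor $e^{-ts}$ and let $t\downarrow0$.

*The test function almost annihilates $q$.* Its Laplace transform is
$$G_0(z)=\int e^{zu}\nu_0(u)\,du=\sqrt\pi\,Q\int b(r)e^{(z-\mathrm iQr)^2/4}\,dr.$$
On the strip $-2<\operatorname{Re}z<D+2$, define
$$B(z)=\prod_{\gamma\in\Gamma}\frac{1-\zeta_\gamma}{1+\zeta_\gamma},\qquad\zeta_\gamma=e^{\mathrm i(z-\gamma)/(D+2)}.$$
Every $\zeta_\gamma$ has positive real part, so every factor is holomorphic and has modulus at most one. The function $B$ vanishes on $\Gamma$, and
$$|1-B(z)|\le\min\big\{2,\ 2(DN+1)e^{-\operatorname{Im}z/(D+2)}\big\}.$$

Let $G_1=(1-B)G_0$. Splitting the integral at $\omega=Q/2$ gives, for $-1\le a\le D+1$,
$$\int|G_1(a+\mathrm i\omega)|\,d\omega\le CQ\big(e^{-Q^2/16}+N^{-2}\big)\le C/N.$$
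By Cauchy's theorem and Gaussian decay,
$$\nu_1(u)=\frac1{2\pi}\int G_1(a+\mathrm i\omega)e^{-(a+\mathrm i\omega)u}\,d\omega$$
does not depend on $a$ in this range. Taking $a=-1$ for $u<0$ and $a=D+1$ for $u\geq0$ shows that $\int(1+e^{Du})|\nu_1|\,du\le C/N$.

For $\gamma\in\Gamma$, Fourier inversion gives $\int e^{\gamma u}\nu_1\,du=G_1(\gamma)=G_0(\gamma)$. Thus $q(e^u)$ has the same integral against $\nu_0$ as against $\nu_1$. Combining this with (14) and (15),
$$\frac c{L^2}\le\Big|\int(f-q)(e^u)\,\nu_0\,du\Big|+\Big|\int q(e^u)\,\nu_1\,du\Big|\le C\varepsilon+\frac{C(1+\varepsilon)}N.$$
For large $N$, this gives $\varepsilon\ge c/L^2$. ∎

Applied to $p+\delta p^\sharp$, Theorem 2 shows that the threshold $\exp(C/\sqrt\delta)$ in Corollary 1 is optimal up to the constant in the exponent.

**Remark 1.** The induced path is necessary for a gap between SSOS and SOS. Suppose the graph is a disjoint union of cliques, and let $\Lambda$ be non-negative on SSOS with $\Lambda(1)=1$. The product of its restrictions to the components extends $\Lambda$ to all polynomials of degree at most $2d$. The moment matrix of this extension is a principal submatrix of a Kronecker product of positive semidefinite matrices, so $\Lambda$ is non-negative on SOS. Multiples of such $\Lambda$ are dense in the dual cone of SSOS, and hence the two cones coincide. These patterns are exceptions to the strictness assertion in [1, Proposition 1].

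### B. The SDSOS gap persists

For SDSOS certificates we can exclude a larger class of substitutions.

**Proposition 1.** *Let $d\ge2$, $(1,2)\in\mathcal E$ and $0\le\varepsilon<\frac15$. Consider the SSOS form*
$$p_\varepsilon=(x_1-x_2)^{2d}+\varepsilon(x_1^{2d}+x_2^{2d}).$$
*There are no univariate polynomials $\varphi_1,\varphi_2$ of odd degree for which $p_\varepsilon(\varphi_1(x_1),\varphi_2(x_2))$ is SDSOS.*

*Proof.* Suppose otherwise, and let $N_i=\deg\varphi_i$. Rescaling the variables, with sign changes if needed, makes both $\varphi_i$ monic. Give $x_i$ the weight $1/N_i$ and keep the terms of highest weight in the decomposition. This writes $p_\varepsilon(x_1^{N_1},x_2^{N_2})$ as a sum of squares of polynomials with at most two terms.

Define $\Lambda(x_1^ax_2^b)=d^{(2-a/N_1)_+}$. These values are log-convex in the exponent, so $\Lambda(x^{\beta+\gamma})^2\le\Lambda(x^{2\beta})\Lambda(x^{2\gamma})$. Hence $\Lambda$ is non-negative on every such square. However,
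$$\Lambda\big(p_\varepsilon(x_1^{N_1},x_2^{N_2})\big)=-(d-1)^2+\varepsilon(d^2+1)<0.\qquad∎$$

Since $p_0^\sharp=2^{2d-1}(x_1^{2d}+x_2^{2d})$, it follows that $\varepsilon^{SDSOS}_N(p_0)\ge2^{1-2d}/5$ for all $N$. The same lower bound holds for the smaller DSOS cone. Table I summarizes the comparison.

**Table I.** Worst-case relative error over $PSD_{n,2d}(\mathcal E)$, for $d\ge2$ and a chordal pattern that is not a disjoint union of cliques. Implied constants depend only on $m$ and $d$.

| Cone | Largest PSD block | Relative error |
|---|---|---|
| $SOS^{[N]}$ | $\binom{n+dN}{n}$ | $O(1/\log^2N)$ |
| $SSOS^{[N]}$ | $\binom{m+dN}{m}$ | $\Theta(1/\log^2N)$ |
| $SDSOS^{[N]}$ | $2$ | $\Theta(1)$ |

## V. Extension to sparse polynomial matrices

Now let $\mathcal E$ be a chordal pattern on the rows of a symmetric $r\times r$ polynomial matrix. Such a matrix is SSOS if it is a sum of SOS matrices, each supported on a clique (see [1, Theorem 3]). No sparsity in $x$ is assumed. Zheng and Fantuzzi [14] obtained decompositions of this kind using scalar multipliers. The operator (9) shows that a power substitution can take the place of the multiplier.

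**Theorem 3.** *There is a constant $C=C(n,d)$, independent of $r$ and of the clique sizes, with the following property. Let $P$ have chordal pattern $\mathcal E$ and entries of degree at most $2d$, and suppose that $P(x)\succeq0$ on $\mathbb R^n$. Put $\varrho_i=\sum_j\|P_{ij}\|_1$. For every odd $N\ge3$, the matrix*
$$P(x)+\frac C{\log^2N}\Big(1+\sum_{k=1}^nx_k^{2d}\Big)\operatorname{diag}(\varrho_1,\dots,\varrho_r)$$
*becomes SSOS under the substitution $x_k\mapsto x_k^N$.*

*Proof.* Homogenize $P$, and use Section III with $m=n$ and $S=\{0,\dots,n\}$. Assume first that $N$ is large.

Perform Cholesky elimination on $P(x)$ pointwise, in a perfect elimination ordering. A zero pivot has a zero column and is skipped. This gives $P=\sum_iF_i$, where each $F_i(x)\succeq0$ is supported on a clique. Each $F_i$ is Borel, even and homogeneous of degree $D$. Its entries are bounded by a multiple of $\|x\|^D$, because $F_i\preceq P$.

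The integral defining $T_S$ makes sense and is linear for all such functions, since (4) was used only to estimate errors. Applied entrywise, it expresses $T_SF_i$ as an integral of constant positive semidefinite matrices multiplied by scalar SOS $N$-forms. Hence $T_SP=\sum_iT_SF_i$ is SSOS in the $N$-th roots.

Let $e_{ij}$ be the $(i,j)$ entry of $P-T_SP$, and put $s_{ij}=CL^{-2}\|P_{ij}\|_1\theta_S$. By Lemma 4, (2) and (F1), both $s_{ij}\pm e_{ij}$ are SOS. This handles the diagonal entries. For each edge $(i,j)$, use
$$\begin{bmatrix}s_{ij}&e_{ij}\\e_{ij}&s_{ij}\end{bmatrix}=\frac{s_{ij}+e_{ij}}2\begin{bmatrix}1&1\\1&1\end{bmatrix}+\frac{s_{ij}-e_{ij}}2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
Adding these terms to $T_SP$ gives the required decomposition.

For the finitely many remaining $N$, enlarge $C$ and apply the same identity with $e_{ij}=P_{ij}$, using (F1). ∎

## VI. Conclusion

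The gaps on the two sides of the SSOS cone behave differently under power substitution. The gap to SOS, and indeed to the whole non-negative cone, closes at the rate $\Theta(1/\log^2N)$, uniformly in the number of variables. The gap to SDSOS does not close under any coordinatewise substitution of odd degree.

For fixed degree, clique size and relative margin, one value of $N$ therefore certifies global non-negativity in every dimension, using $O(n)$ semidefinite blocks of bounded size. Theorem 2 also limits the practical reach of the method, since the required $N$ can be exponential in the inverse square root of the margin. We have not determined the optimal rate for dense SOS certificates or for polynomial matrices.

## References

[1] Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, "Sparse sum-of-squares (SOS) optimization: A bridge between DSOS/SDSOS and SOS optimization for sparse polynomials," arXiv preprint, 2018.

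[2] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, "Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity," *SIAM J. Optim.*, vol. 17, 2006.

[3] A. A. Ahmadi and A. Majumdar, "DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization," *SIAM J. Appl. Algebra Geom.*, vol. 3, 2019.

[4] J. B. Lasserre, "Convergent SDP-relaxations in polynomial optimization with sparsity," *SIAM J. Optim.*, vol. 17, 2006.

[5] D. Grimm, T. Netzer, and M. Schweighofer, "A note on the representation of positive polynomials with structured sparsity," *Arch. Math.*, vol. 89, 2007.

[6] M. Korda, V. Magron, and R. Ríos-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity," *Math. Program.*, vol. 209, 2025.

[7] N. H. A. Mai, V. Magron, and J. B. Lasserre, "A sparse version of Reznick's Positivstellensatz," arXiv:2002.05101.

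[8] B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," *Math. Z.*, vol. 220, 1995.

[9] B. Reznick, "Forms derived from the arithmetic-geometric inequality," *Math. Ann.*, vol. 283, 1989.

[10] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[11] M. Laurent and L. Slot, "An effective version of Schmüdgen's Positivstellensatz for the hypercube," *Optim. Lett.*, vol. 17, 2023.

[12] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surv. Approx. Theory*, vol. 3, 2007.

[13] L. Vandenberghe and M. S. Andersen, "Chordal graphs and semidefinite optimization," *Found. Trends Optim.*, vol. 1, 2015.

[14] Y. Zheng and G. Fantuzzi, "Sum-of-squares chordal decomposition of polynomial matrix inequalities," *Math. Program.*, vol. 197, 2023.
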